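# The Minimax Bias of Residual Admissible Regression Estimates over Large (c, γ)-Contamination Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(c,\gamma)$-contamination neighborhood with large $c$ describes data that have passed through an unknown selection and contain a fraction $\gamma$ of outliers. We determine how the minimax asymptotic bias of residual admissible slope estimates grows as $c\to\infty$. The model has an intercept, symmetric unimodal errors satisfying a mild tail condition, and regressors whose projections have uniformly bounded continuous densities. Let $1/(m+2)\le\gamma<1/(m+1)$ with $m\ge1$. For normal errors the order is $c\sqrt{\log^{(m)}c}$, where $\log^{(m)}$ is the $m$-fold iterated logarithm, and we find the exact constant. For Student errors with $\nu$ degrees of freedom it is $c^{1+1/(\nu+\cdots+\nu^m)}$. Both orders are attained by explicit scale equivariant estimates that do not depend on $c$. For normal errors and $0<\gamma<1/3$, no S-estimate attains the optimal order, even if its score function depends on $c$ and $\gamma$.

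*AMS subject classifications:* Primary 62F35; Secondary 62J05, 62C20

*Key words:* minimax bias, residual admissible estimates, $(c,\gamma)$-contamination neighborhoods, selection bias, S-estimates, iterated logarithm

## 1. Introduction

Huber (1964) proposed to judge an estimate by its largest asymptotic bias over a neighborhood of the model. For regression through the origin with elliptical regressors and $\varepsilon$-contamination, Martin, Yohai and Zamar (1989) found that the best M-estimate with general scale minimizes one quantile of the absolute residuals. This is the S-estimate with a jump score function. Yohai and Zamar (1993) proved that it remains best among all residual admissible estimates, that is, among all estimates that never prefer a fit with stochastically larger absolute residuals. Berrendero and Zamar (2001) computed maximum biases with an intercept and general regressors.

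Ando and Kimura (2003) introduced the wider family of $(c,\gamma)$-neighborhoods. Here only a fraction $(1-\gamma)/c$ of the model population is retained, by an arbitrary rule, before outliers are added. Ando and Kimura (2004, 2015) bounded the maximum bias of given estimates over these neighborhoods, including S-, $\tau$- and CM-estimates. Their bounds for S-estimates stay finite for every $c$ when $\gamma$ is below the breakdown point. Density ratio constraints also appear in work on biased sampling and missing data (Aronow and Lee, 2013; Ma et al., 2024), where the ratio is bounded from below as well.

Since selection cannot cause breakdown here, it is natural to ask how fast it forces the bias to grow, and whether one residual quantile is still the best criterion. To our knowledge this has not been studied. We answer it for the whole residual admissible class as $c\to\infty$, for the errors and regressors specified in Section 2.

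The answer depends on how many times $\gamma$ fits into 1. For example, if the errors and regressors are standard normal and $1/(m+2)\le\gamma<1/(m+1)$ with $m\ge2$, the minimax bias is asymptotic, in every dimension, to
$$
\sqrt{\frac2\pi}\;\frac{c\,\sqrt{\log^{(m)}c}}{1-(m+1)\gamma}.
$$
Thus one more logarithm is gained whenever $\gamma$ falls below one of $1/3,1/4,1/5,\dots$. The gain is realized by a criterion that combines $m$ residual quantiles whose levels are more than $\gamma$ apart. In the same model, every fixed S-, $\tau$- or CM-estimate has bias of order $c\sqrt{\log c}$ for all positive $\gamma$ below its breakdown point. Retuning an S-estimate for each $c$ does not close the gap. So the S-estimates, which contain a minimax member of the class under $\varepsilon$-contamination, here lose an unbounded factor.

Our lower bounds use the device of Yohai and Zamar (1993) and Berrendero and Zamar (2001), who put the outliers on a false hyperplane and compare residual distributions. The new ingredient is to divide the selected observations into $m+1$ layers on widely separated scales.

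Section 2 sets up the problem. Section 3 states the results for general errors, and Section 4 treats normal and Student errors. Section 5 contains the proofs.

## 2. Preliminaries

Let
$$
y=\alpha_0+\theta_0'x+u,
$$
where $x\in\mathbb R^p$ has distribution $G_0$ and the error $u$ is independent of $x$ with distribution $F_0$. As usual for regression equivariant estimates, we take $\alpha_0=0$ and $\theta_0=0$, so that $(y,x)$ has distribution $H_0=F_0\otimes G_0$. For $c>1$ and $0\le\gamma<1/2$, put
$$
\mathcal P(c,\gamma)=\{H:\ H(A)\le cH_0(A)+\gamma\ \text{ for all Borel sets }A\}. \tag{2.1}
$$
This set contains $P+\gamma O$ whenever $P\le cH_0$ has mass $1-\gamma$ and $O$ is a probability measure. An estimate $(T_0,T)$ of the intercept and slope has maximum asymptotic bias
$$
B_T(c,\gamma)=\sup\{\|T(H)\|:\ H\in\mathcal P(c,\gamma)\}.
$$

Let $F_{H,\alpha,\theta}$ be the distribution function of $|y-\alpha-\theta'x|$ under $H$, and write $F^{-1}(\pi)=\inf\{v:F(v)\ge\pi\}$. A fit $(\alpha^*,\theta^*)$ *dominates* $(\alpha,\theta)$ at $H$ if both residual distributions are continuous on $(0,\infty)$ and
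$$
F_{H,\alpha^*,\theta^*}(v)>F_{H,\alpha,\theta}(v)\qquad\text{for all }v>0.
$$
We call an estimate *residual admissible* if its value is not dominated at any $H\in\mathcal P(c,\gamma)$. Our object of study is
$$
B^*(c,\gamma)=\inf\{B_T(c,\gamma):\ (T_0,T)\text{ is residual admissible}\}.
$$

The main examples have the form
$$
(T_0(H),T(H))\in\arg\min_{\alpha,\theta}J(F_{H,\alpha,\theta}). \tag{2.2}
$$
Statements about such an estimate presuppose that the minimum is attained, and hold for every choice of minimizer. We prove attainment for the estimates that we construct.

A *score function* is a nondecreasing function $\rho$ on $[0,\infty)$, continuous at 0, with $\rho(0)=0$ and $\rho(\infty)=1$. The S-estimates (Rousseeuw and Yohai, 1984), $\tau$-estimates (Yohai and Zamar, 1988) and CM-estimates (Mendes and Tyler, 1996) minimize, respectively,
$$
S(F)=\inf\{s>0:E_F\rho_1(v/s)\le b\},\qquad \tau^2(F)=S^2(F)\,E_F\rho_2(v/S(F)),
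$$
$$
CM(F)=\inf_{s\ge S(F)}\{\lambda E_F\rho_1(v/s)+\log s\}.
$$
Here $0<b<1$, $\lambda>0$, and $\rho_1,\rho_2$ are score functions with $\rho_2(v)/v^2$ nonincreasing.

Let $Q(v)=P_{F_0}(|u|>v)$. **The following conditions are assumed throughout.**

**A1.** $F_0$ has an even positive density $f_0$, strictly decreasing on $[0,\infty)$, and
$$\kappa_0=\liminf_{v\to\infty}2vf_0(v)/Q(v)>0.$$

**A2.** For each unit vector $e$, the variable $e'x$ has a continuous density $g_e$ under $G_0$, and $g=\sup_{e,z}g_e(z)<\infty$.

Normal, logistic and Laplace errors have $\kappa_0=\infty$. Student errors with $\nu$ degrees of freedom have $\kappa_0=\nu$. Since $-Q'=2f_0$, for $0<\kappa<\kappa_0$ and all large $v$ we have
$$
2vf_0(v)\ge\kappa Q(v),\qquad Q(\Lambda v)\le\Lambda^{-\kappa}Q(v)\quad(\Lambda\ge1). \tag{2.3}
$$
By A2, for every $0<g_1<g$ there are a unit vector $e$, a number $\zeta$ and $h>0$ such that
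$$
g_e\ge g_1\quad\text{on }[\zeta-h,\zeta+h]. \tag{2.4}
$$

The symbols $\sim$ and $\asymp$ refer to $c\to\infty$. They mean that the ratio of the two sides tends to 1, or stays between positive constants.

**Remark 2.1.** Yohai and Zamar (1993) formulate admissibility for sequences of distributions. We require it only for constant sequences, which makes the lower bounds stronger. Our class contains the estimates of Ando and Kimura (2015), by their monotonicity condition on $J$.

## 3. Main results

We begin with three lemmas that hold for each fixed $c$. The first two give upper bounds, and the third gives a lower bound.

**Lemma 3.1.** *Let $0=w_0<w_1<\dots<w_n$ satisfy $(n+1)\gamma+cQ(w_n)<1$. The estimate (2.2) with*
$$
J(F)=\sum_{j=1}^n\{1-F(w_j)\} \tag{3.1}
$$
*is residual admissible, and*
$$
B_T(c,\gamma)\le\frac{2gc\sum_{j=1}^nw_jQ(w_{j-1})}{1-(n+1)\gamma-cQ(w_n)}.
$$

**Lemma 3.2.** *Let $d_1,\dots,d_{n+1}$ be positive with sum $1-(n+1)\gamma$, and put $\pi_j=j\gamma+d_1+\dots+d_j$. For $H\in\mathcal P(c,\gamma)$, $\alpha\in\mathbb R$ and $\theta\ne0$, let $q_0=0$, $q_j=F_{H,0,0}^{-1}(\pi_j)$ and $q_j'=F_{H,\alpha,\theta}^{-1}(\pi_j)$. Then*
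$$
q_j'\ge\frac{d_j\|\theta\|}{2gc\,Q(q_{j-1})}\quad(1\le j\le n),\qquad Q(q_n)\ge\frac{d_{n+1}}c.
$$

For $0<\gamma<1/2$, define the integer $m\ge1$ and the remainder $\mu\in(0,\gamma]$ by
$$
\frac1{m+2}\le\gamma<\frac1{m+1},\qquad \mu=1-(m+1)\gamma. \tag{3.2}
$$

**Lemma 3.3.** *Let $0<\gamma<1/2$, and let $g_1,h$ be as in (2.4). Suppose that $0<t_j\le a_j\le Rh$ for $0\le j\le m$, and that*
$$
(t_j+a_j)\sum_{i=j+1}^m\frac1{t_i}<1\qquad(0\le j<m), \tag{3.3}
$$
$$
\frac R{2g_1}\left\{\frac{\mu}{a_0(1-Q(t_0))}+\sum_{j=1}^m\frac{\gamma}{2a_jt_jf_0(t_j)}\right\}\le c. \tag{3.4}
$$
*Then $B^*(c,\gamma)\ge R$.*

Lemmas 3.1 and 3.3 lead to the same recursion. For $K>0$, let
$$
v_0=0,\qquad v_{j+1}=K/Q(v_j). \tag{3.5}
$$
Each $v_n$ with $n\ge1$ is continuous and strictly increasing in $K$, with range $(0,\infty)$. Let $K_n(c)$ be the unique $K$ for which $Q(v_n)=1/c$. In particular, $K_1(c)=Q^{-1}(1/c)$, and $K_n(c)\to\infty$ for every $n$.

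**Theorem 3.1.** *Fix $0<\gamma<1/2$, and let $m,\mu$ be given by (3.2). Then*
$$
B^*(c,\gamma)\asymp c\,K_m(c).
$$
*If $\kappa_0=\infty$, then*
$$
B^*(c,\gamma)\sim\frac{2g}{\mu}\,c\,K_m(c).
$$

A criterion controlled by a narrow range of quantiles does not get past the first step of (3.5).

**Theorem 3.2.** *Fix $0<\gamma<1/2$ and a functional $J$ such that, for all distributions $F$ on $[0,\infty)$,*
$$
C^{-1}F^{-1}(\pi_-)\le J(F)\le C\,F^{-1}(\pi_+), \tag{3.6}
$$
*where $C>0$, $\gamma<\pi_-\le\pi_+<1-\gamma$ and $\pi_+-\pi_-<\gamma$. Then the estimate (2.2) satisfies*
$$
B_T(c,\gamma)\asymp c\,K_1(c).
$$
*The same conclusion holds for every fixed S-, $\tau$- and CM-estimate with $\gamma<\min(b,1-b)$.*

**Remark 3.1.** The functional (3.1) satisfies the conditions that Ando and Kimura (2015) impose on $J$. Theorem 3.1 therefore also gives the growth of the minimax bias in their class.

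**Remark 3.2.** When $E|u|<\infty$, the unbounded factor $K_m(c)$ is a cost of residual admissibility. To see this, use the familiar two-point argument (compare He and Simpson, 1993). Suppose that $H\in\mathcal P(c,\gamma)$ also lies in the neighborhood of the model with coefficients $(\alpha,\theta)$, where $\theta\ne0$. Apply the two neighborhood inequalities to $\{|y-\alpha-\theta'x|<|y|\}$ and to its complement. This gives
$$
1\le2\gamma+c\,E_{G_0}Q(|\alpha+\theta'x|/2)\le2\gamma+4gc\,E|u|/\|\theta\|.
$$
Hence an estimate that selects any model whose neighborhood contains $H$ has bias $O(c)$.

## 4. Normal and Student errors

First let $F_0=N(0,1)$. Fix $0<\varepsilon<1/2$, and take the levels $\pi_1,\dots,\pi_m$ of Lemma 3.2 with
$$
n=m,\qquad d_1=(1-\varepsilon)\mu,\qquad d_2=\dots=d_{m+1}=\varepsilon\mu/m. \tag{4.1}
$$
Choose $L\ge2$ with $\varepsilon L^2\ge2\log(m/\varepsilon)$. Let $\ell(t)=\{\max(L^2,2\log t)\}^{1/2}$, and let $\ell_j$ be its $j$th iterate, with $\ell_0(t)=t$. Define
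$$
J(F)=F^{-1}(\pi_1)\prod_{j=2}^m\ell_{j-1}\!\left(\frac{F^{-1}(\pi_j)}{F^{-1}(\pi_1)}\right), \tag{4.2}
$$
with $J(F)=0$ if $F^{-1}(\pi_1)=0$. The resulting estimate is regression, affine and scale equivariant. It uses neither $c$, nor $G_0$, nor the error scale.

**Theorem 4.1.** *Let $F_0=N(0,1)$ and fix $0<\gamma<1/2$. Then*
$$
B^*(c,\gamma)\sim\frac{2gc}{1-(m+1)\gamma}\times
\begin{cases}\sqrt{2\log c},&m=1,\\[2pt] \sqrt{\log^{(m)}c},&m\ge2.\end{cases}
$$
*The estimate based on (4.2) is residual admissible, and for every $c>1$,*
$$
B_T(c,\gamma)\le\frac{2gc}{(1-\varepsilon)^m\mu}\;\ell_m\!\left(\frac{mc}{\varepsilon\mu}\right). \tag{4.3}
$$
*In particular, $\limsup_{c\to\infty}B_T(c,\gamma)/B^*(c,\gamma)\le(1-\varepsilon)^{-m}$.*

For $G_0=N(0,I_p)$ we have $2g=\sqrt{2/\pi}$, which gives the formula in the introduction.

Theorem 3.2 concerns a fixed score function. The next theorem allows $\rho_1$ and $b$ to be chosen with knowledge of $c$ and $\gamma$.

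**Theorem 4.2.** *Let $F_0=N(0,1)$ and fix $0<\gamma<1/3$. There are $\delta>0$ and $c_0$ such that, for $c\ge c_0$, every S-estimate with $\gamma<\min(b,1-b)$ satisfies*
$$
B_S(c,\gamma)\ge c\,(\log^{(m-1)}c)^\delta.
$$
*Consequently, the infimum of $B_S(c,\gamma)/B^*(c,\gamma)$ over these estimates tends to infinity.*

The condition on $b$ says only that $\gamma$ is below the breakdown point.

We next ask how small $\gamma$ must be for residual admissible estimates to recover the order $c$ of Remark 3.2. Let $\log^*c$ be the least $n$ with $\log^{(n)}c\le1$.

**Theorem 4.3.** *Let $F_0=N(0,1)$, and let $\gamma=\gamma(c)\in[0,1/2)$ as $c\to\infty$.*

*(a) If $\limsup\gamma\log^*c<1$, then $B^*(c,\gamma)=O(c)$.*

*(b) If $\liminf\gamma\log^*c>1$, then $B^*(c,\gamma)/c\to\infty$.*

For heavy-tailed errors, the improvement over the classical estimates is a power of $c$.

**Theorem 4.4.** *Let $F_0$ be Student's distribution with $\nu>0$ degrees of freedom. Fix $0<\gamma<1/2$ and put $\Sigma=\nu+\nu^2+\dots+\nu^m$. Then*
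$$
B^*(c,\gamma)\asymp c^{1+1/\Sigma}.
$$
*With the levels (4.1), this order is attained by the residual admissible estimate based on the geometric mean*
$$
J(F)=\prod_{j=1}^m\{F^{-1}(\pi_j)\}^{\omega_j},\qquad\omega_j=\nu^{m+1-j}/\Sigma. \tag{4.4}
$$

Table 1 lists the first cases. By Theorem 3.2, a fixed S-, $\tau$- or CM-estimate has the order shown in the first row for every positive $\gamma$ below its breakdown point.

**Table 1: Order of $B^*(c,\gamma)$ as $c\to\infty$**

| Range of $\gamma$ | Normal | Student, $\nu=3$ | Cauchy |
|---|---|---|---|
| $[1/3,1/2)$ | $c\sqrt{\log c}$ | $c^{4/3}$ | $c^2$ |
| $[1/4,1/3)$ | $c\sqrt{\log\log c}$ | $c^{13/12}$ | $c^{3/2}$ |
| $[1/5,1/4)$ | $c\sqrt{\log\log\log c}$ | $c^{40/39}$ | $c^{4/3}$ |

**Remark 4.1.** Our optimality statements are asymptotic in $c$. We do not determine $B^*(c,\gamma)$ exactly at a fixed $c$, or its leading constant for Student errors.

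## 5. Proofs

Under $H_0$ and given $y$, the variable $\theta'x$ falls in a prescribed interval of length $2w$ with probability at most $2gw/\|\theta\|$. Hence, for $H\in\mathcal P(c,\gamma)$, $\theta\ne0$ and $v,w\ge0$,
$$
H(|y|\ge v,\ |y-\alpha-\theta'x|\le w)\le\gamma+\frac{2gc\,wQ(v)}{\|\theta\|}. \tag{5.1}
$$

For attainment, note that $F_{H,\alpha,\theta}(v)$ is upper semicontinuous in $(\alpha,\theta,v)$ by Fatou's lemma. It tends to 0 as $|\alpha|\to\infty$, uniformly for bounded $\theta$ and $v$. The residual quantiles are therefore lower semicontinuous and tend to infinity with $|\alpha|$. For each of (3.1), (4.2) and (4.4), we will bound $\|\theta\|$ on the set
$$
\{(\alpha,\theta):\ J(F_{H,\alpha,\theta})\le J(F_{H,0,0})\}. \tag{5.2}
$$
This set is then compact, and the lower semicontinuous criterion attains its minimum on it.

**Proof of Lemma 3.1.** A dominating fit has a strictly smaller value of (3.1), so the estimate is residual admissible. Let $(\alpha,\theta)$ belong to (5.2), with $\theta\neq0$. By (5.1),
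$$
F_{H,\alpha,\theta}(w_j)\le H(|y|<w_{j-1})+\gamma+2gc\,w_jQ(w_{j-1})/\|\theta\|.
$$
The sum of the left sides is at least $\sum_{j=1}^nH(|y|\le w_j)$. After cancellation,
$$
H(|y|\le w_n)\le n\gamma+\frac{2gc}{\|\theta\|}\sum_{j=1}^nw_jQ(w_{j-1}).
$$
By (2.1), the left side is at least $1-\gamma-cQ(w_n)$. $\square$

**Proof of Lemma 3.2.** Put $\pi_0=0$. The events $\{|y|\ge q_{j-1}\}$ and $\{|y-\alpha-\theta'x|\le q_j'\}$ have probabilities at least $1-\pi_{j-1}$ and $\pi_j$. Their intersection thus has probability at least $\gamma+d_j$, and (5.1) gives the first assertion. The second follows from
$$
\gamma+d_{n+1}=1-\pi_n\le H(|y|\ge q_n)\le\gamma+cQ(q_n).\qquad\square
$$

**Proof of Lemma 3.3.** With $e,\zeta$ as in (2.4), consider the false fit $(\alpha^*,\theta^*)=(-R\zeta,Re)$, and let $z=R(e'x-\zeta)$ be its fitted value. For $0<a\le Rh$, define a probability measure $G^a$ by
$$
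\frac{dG^a}{dG_0}(x)=\frac{R\,\mathbf 1\{|z|\le a\}}{2a\,g_e(e'x)}\le\frac R{2ag_1}.
$$
Under $G^a$, the variable $z$ is uniform on $[-a,a]$. Let $U^t$ be the uniform distribution on $[-t,t]$. Then
$$
U^t\otimes G^a\le\frac{R}{4g_1atf_0(t)}\,H_0,\qquad F_{U^t\otimes G^a,\alpha,\theta}(v)\le\frac vt\quad\text{for all }(\alpha,\theta), \tag{5.3}
$$
where the second inequality follows by conditioning on $x$. Also, for fixed $|y|\le t\le a$,
$$
G^a(|y-z|\le v)=\frac{\min(v,a-y)+\min(v,a+y)}{2a}\ge\min\left(1,\frac v{t+a}\right). \tag{5.4}
$$
Indeed, the middle expression is concave and nondecreasing in $v$, vanishes at 0, and equals 1 at $t+a$.

For the outliers, let $O_M$ be the law of $(y,x)$ when $y\sim N(0,M^2)$ and $x=(\zeta+y/R)e$. The false fit has zero residual under $O_M$. If $0<\varepsilon<1$ and $\|\theta\|\le(1-\varepsilon)R$, the residual of $(\alpha,\theta)$ is normal with standard deviation at least $\varepsilon M$. Hence
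$$
F_{O_M,\alpha,\theta}(v)\le v/(\varepsilon M),\qquad F_{O_M,\alpha,\theta}(v)<1. \tag{5.5}
$$

Let $\tilde F$ be $F_0$ conditioned on $[-t_0,t_0]$, and put
$$
H=\mu\,\tilde F\otimes G^{a_0}+\gamma\sum_{j=1}^mU^{t_j}\otimes G^{a_j}+\gamma O_M.
$$
This has total mass 1. By (3.4), its first $m+1$ terms add up to a measure at most $cH_0$, so $H\in\mathcal P(c,\gamma)$.

Set $s_{-1}=0$ and $s_j=t_j+a_j$. By (3.3), the $s_j$ increase. We claim that for $0\le j\le m$ and $s_{j-1}<v\le s_j$,
$$
F_{H,\alpha^*,\theta^*}(v)\ge\mu+j\gamma+\gamma v/s_j. \tag{5.6}
$$
For $j\ge1$, the outliers and the layers $0,\dots,j-1$ contribute their full mass $\mu+j\gamma$, and (5.4) applies to layer $j$. For $j=0$, (5.4) gives the bound $\gamma+\mu v/s_0$. This is at least $\mu+\gamma v/s_0$ because $\mu\le\gamma$.

On the other hand, for every $\alpha$ and every $\|\theta\|\le(1-\varepsilon)R$, (5.3) and (5.5) give
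$$
F_{H,\alpha,\theta}(v)\le\mu+j\gamma+\gamma v\left(\sum_{i=j+1}^m\frac1{t_i}+\frac1{\varepsilon M}\right).
$$
By (3.3), for large $M$ this is strictly smaller than the right side of (5.6), for all $j$. For $v>s_m$ we have $F_{H,\alpha^*,\theta^*}(v)=1>F_{H,\alpha,\theta}(v)$. All these distributions are continuous on $(0,\infty)$.

Thus the false fit dominates every fit with $\|\theta\|\le(1-\varepsilon)R$. Every residual admissible estimate therefore has $\|T(H)\|>(1-\varepsilon)R$. Let $\varepsilon\downarrow0$. $\square$

**Proof of Theorem 3.1.** Let $K=K_m(c)$, so that $v_1=K$ and $v_{m+1}=cK$ in (3.5). As $K\to\infty$,
$$
v_{j+1}/v_j\to\infty\qquad(j\ge1). \tag{5.7}
$$
This follows by induction from $v_2/v_1=1/Q(K)$, the identity $v_{j+2}/v_{j+1}=Q(v_j)/Q(v_{j+1})$, and (2.3).

*Upper bound.* Choose $0<\kappa<\kappa_0$ and $\Lambda>1$ with $\Lambda^{-\kappa}<\mu$. Apply Lemma 3.1 with $n=m$ and $w_j=\Lambda v_j$. We have $w_1Q(w_0)=\Lambda K$. For large $c$, (2.3) gives $cQ(w_m)\le\Lambda^{-\kappa}$ and $w_jQ(w_{j-1})\le\Lambda^{1-\kappa}K$ for $j\ge2$. Hence
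$$
\limsup_{c\to\infty}\frac{B^*(c,\gamma)}{cK}\le\frac{2g\Lambda(1+m\Lambda^{-\kappa})}{\mu-\Lambda^{-\kappa}}. \tag{5.8}
$$

*Lower bound.* Fix $g_1,h$ as in (2.4), and $0<\varepsilon<1/2$ with $\varepsilon\mu\le2g_1(1-\varepsilon)^2h$. Choose $0<\kappa<\kappa_0$ and $\Lambda>1$ with $2m\gamma\Lambda^{-\kappa}\le\varepsilon^2\mu\kappa$. Put
$$
R=\frac{2g_1(1-\varepsilon)^2cK}{\mu\Lambda},\qquad t_0=\sqrt K,\qquad a_0=\frac{(1-\varepsilon)K}\Lambda,
$$
$$
t_j=\frac{v_j}\Lambda,\qquad a_j=\frac{\varepsilon v_{j+1}}\Lambda\qquad(1\le j\le m).
$$
By (5.7) and the choice of $\varepsilon$, we have $t_j\le a_j\le a_m\le Rh$ for large $c$. The left side of (3.3) tends to $1-\varepsilon$ for $j=0$, and to $\varepsilon$ for $1\le j<m$.

The first term of (3.4) contributes $(1-\varepsilon)c/(1-Q(t_0))$. By (2.3) and $K/v_{j+1}=Q(v_j)$, each of the other $m$ terms contributes at most
$$
\frac{c\gamma\,Q(v_j)}{\varepsilon\mu\kappa\,Q(t_j)}\le\frac{c\gamma\Lambda^{-\kappa}}{\varepsilon\mu\kappa}\le\frac{\varepsilon c}{2m}.
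$$
So (3.4) holds for large $c$, and Lemma 3.3 gives
$$
\liminf_{c\to\infty}\frac{B^*(c,\gamma)}{cK}\ge\frac{2g_1(1-\varepsilon)^2}{\mu\Lambda}. \tag{5.9}
$$

This proves the first assertion. If $\kappa_0=\infty$, every $\Lambda>1$ is allowed once $\kappa$ is large. In (5.8) and (5.9), let $\kappa\to\infty$, then $\Lambda\downarrow1$, $\varepsilon\downarrow0$ and $g_1\uparrow g$. $\square$

**Proof of Theorem 3.2.** Lemma 3.2 with $n=1$, applied at each of the levels $\pi_\pm$, gives
$$
F_{H,\alpha,\theta}^{-1}(\pi_-)\ge\frac{(\pi_--\gamma)\|\theta\|}{2gc},\qquad Q\big(F_{H,0,0}^{-1}(\pi_+)\big)\ge\frac{1-\gamma-\pi_+}c.
$$
By (2.3), the second inequality implies $F_{H,0,0}^{-1}(\pi_+)=O(K_1(c))$ uniformly in $H$. The upper bound now follows from (3.6).

For the lower bound, use the construction in the proof of Lemma 3.3 with $R=ck$, where $k>0$ is chosen below. Define
$$
a(t)=\frac{k}{4g_1tf_0(t)},\qquad s(t)=t+a(t),\qquad P_t=U^t\otimes G^{a(t)}. \tag{5.10}
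$$
The measure $P_t$ is defined when $a(t)\le Rh$, that is, when
$$
4g_1h\,c\,tf_0(t)\ge1. \tag{5.11}
$$
In that case $P_t\le cH_0$ by (5.3), and under $P_t$ the false fit has absolute residual at most $s(t)$.

Let $t=K_1(c)/\Lambda$. By (2.3), $2ctf_0(t)\ge\kappa\Lambda^\kappa$ for large $c$. So for a large fixed $\Lambda$ and all large $c$, (5.11) holds both at $t$ and at 1. Take
$$
H=(\pi_+-\gamma)P_1+(1-\pi_+)P_t+\gamma O_{2t}\in\mathcal P(c,\gamma).
$$
The false fit has $F_{H,\alpha^*,\theta^*}(s(1))\ge\pi_+$, so its loss is at most $Cs(1)$.

For $\|\theta\|\le R/2$, (5.3) and (5.5) give $F_{H,\alpha,\theta}(v)\le\pi_+-\gamma+v/t$. The loss of such a fit is therefore at least $(\pi_--\pi_++\gamma)t/C$. If $k$ is a small fixed multiple of $t$, this exceeds $Cs(1)$ for large $c$. Hence $\|T(H)\|>ck/2$, which proves the lower bound.

It remains to verify (3.6) for the three examples. Put $\pi_\pm=1-b\pm\varepsilon$, with $\varepsilon>0$ so small that the conditions on $\pi_\pm$ hold. Choose $z_0,z_1>0$ with $\rho_1(z_0)\le\varepsilon$ and $(b+\varepsilon)\rho_1(z_1)>b$. If $s>F^{-1}(\pi_+)/z_0$, then $E_F\rho_1(v/s)\le\varepsilon+1-\pi_+=b$. If $0<s\le F^{-1}(\pi_-)/z_1$, then $E_F\rho_1(v/s)\ge(b+\varepsilon)\rho_1(z_1)>b$. Thus
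$$
F^{-1}(\pi_-)/z_1\le S(F)\le F^{-1}(\pi_+)/z_0.
$$
In particular, $P_F(v\ge z_0S(F))\ge1-\pi_+$, so
$$(1-\pi_+)\rho_2(z_0)S^2\le\tau^2\le S^2.$$
Here $\rho_2(z_0)>0$ because $\rho_2(v)/v^2$ is nonincreasing. Finally, $S\le \exp(CM)\le e^\lambda S$. Hence $S$, $\tau$ and $\exp(CM)$ all satisfy (3.6). $\square$

**Proof of Theorem 4.1.** We have $-\log Q(v)\sim v^2/2$ as $v\to\infty$. For $K=K_m(c)$, this gives $v_m\sim\sqrt{2\log c}$. Since $K\le v_j$, it also gives
$$
\log v_{j+1}=\log K-\log Q(v_j)\sim v_j^2/2\qquad(1\le j<m).
$$
By downward induction, $K_m(c)=v_1\sim\sqrt{\log^{(m)}c}$ when $m\ge2$. Theorem 3.1 now gives the first assertion. Also $\ell_m(mc/(\varepsilon\mu))\sim K_m(c)$, so the last assertion will follow from (4.3).

The function $\log\ell$ is nondecreasing in $\log t$, with Lipschitz constant at most $L^{-2}\le1/4$. Hence
$$
\ell_j(t)\le\ell_j(\Lambda t)\le\Lambda^{4^{-j}}\ell_j(t)\qquad(\Lambda\ge1,\ j\ge0). \tag{5.12}
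$$
Since $\sum_{j\ge1}4^{-j}<1$, the function
$$\Psi(q_1,\dots,q_m)=q_1\prod_{j=2}^m\ell_{j-1}(q_j/q_1)$$
on $(0,\infty)^m$ is strictly increasing in $q_1$ and nondecreasing in its other arguments.

For $H\in\mathcal P(c,\gamma)$, the quantiles in (4.2) are positive because $F_{H,\alpha,\theta}(0)\le\gamma<\pi_1$. By continuity on $(0,\infty)$, a dominating fit has strictly smaller quantiles at all these levels. The estimate is therefore residual admissible.

Let $(\alpha,\theta)$ belong to (5.2), with $\theta\ne0$. Use the notation of Lemma 3.2, and put $k=d_1\|\theta\|/(2gc)$ and $\bar q_j=\max(q_j,L)$. Since $Q(v)\le e^{-v^2/2}$, that lemma gives
$$
q_1'\ge k,\qquad q_{j+1}'\ge k\,\frac\varepsilon m\,e^{q_j^2/2}\quad(1\le j<m),\qquad \bar q_m\le\ell\!\left(\frac{mc}{\varepsilon\mu}\right).
$$
The choice of $L$ ensures that $\ell\big((\varepsilon/m)e^{q_j^2/2}\big)\ge(1-\varepsilon)\bar q_j$. The monotonicity of $\Psi$ and (5.12) then yield
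$$
\Psi(q')\ge k(1-\varepsilon)^{m-1}\prod_{j=1}^{m-1}\ell_{j-1}(\bar q_j),\qquad
\Psi(q)\le\Psi(\bar q)\le\prod_{j=1}^m\ell_{j-1}(\bar q_j).
$$
Since $\Psi(q')\le\Psi(q)$, we obtain $k(1-\varepsilon)^{m-1}\le\ell_{m-1}(\bar q_m)$. This proves (4.3). $\square$

**Proof of Theorem 4.2.** Put $n=m-1\ge1$. Since $\gamma/(1-\gamma)\ge1/(n+2)>(1+\sqrt n)^{-2}$, there is a positive integer $N$ with
$$
(1+\sqrt n)^{-2}+\frac3N\le\frac\gamma{1-\gamma}. \tag{5.13}
$$
Let $K=K_n(c)$, let $v_j$ be the corresponding sequence (3.5), and use (5.10) with $k=K^{1/(N+1)}$ and $R=ck$. Put
$$
t_0=1,\qquad t_j=v_j/2\ \ (1\le j\le n),\qquad l_j=\frac{t_j}{2N},\qquad s_j=s(t_j),\qquad D=\frac{s_0}{l_0}.
$$
For large $c$, condition (5.11) holds at every $t_j$. This is clear for $j=0$. For $j\ge1$ it follows from (2.3) and $cQ(t_j)\ge Q(v_n/2)/Q(v_n)\to\infty$.

Both $s_0$ and $D$ are $O(k)$, and $k^N=o(K)$. For $1\le j<n$, (2.3) and (5.7) give $s_j=O(v_j+kv_{j+1}/K)=o(v_{j+1})$. So for large $c$,
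$$
2s_0D^{N-1}<l_1<s_1<l_2<\dots<l_n<s_n. \tag{5.14}
$$
None of these choices depends on the S-estimate.

Now fix $\rho=\rho_1$ and $b$. Let $\beta=b/(1-\gamma)\in(0,1)$ and $z_*=\sup\{v:\rho(v)\le\beta\}\in(0,\infty)$. Consider the scales $\sigma_i=2s_0D^{i-1}/z_*$ for $1\le i\le N$. The intervals $[l_0/\sigma_i,s_0/\sigma_i]$ lie below $z_*$ and have disjoint interiors. Hence one of these scales, say $\sigma$, satisfies
$$
A_0:=\rho(s_0/\sigma)\le\beta,\qquad\rho(l_0/\sigma)\ge A_0-1/N.
$$
By (5.14), the $n$ intervals $[l_j/\sigma,s_j/\sigma]$ with $j\ge1$ are disjoint and lie above $z_*$. So for some such $j$,
$$
\Delta:=\rho(s_j/\sigma)-\rho(l_j/\sigma)\le\frac{1-\beta}n,\qquad A_1:=\rho(s_j/\sigma)>\beta+\Delta.
$$
Define $\eta\in[0,1)$ by $(1-\eta)A_0+\eta A_1=\beta$. Then $\eta\le\beta/A_1$, and
$$
\eta\Delta\le\frac{\beta\Delta}{\beta+\Delta}\le\left(\frac1\beta+\frac n{1-\beta}\right)^{-1}\le(1+\sqrt n)^{-2}, \tag{5.15}
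$$
where the last step is the Cauchy–Schwarz inequality.

Take
$$
H=(1-\gamma)\{(1-\eta)P_{t_0}+\eta P_{t_j}\}+\gamma O_M\in\mathcal P(c,\gamma).
$$
At scale $\sigma$, the mean score of the false fit is at most $(1-\gamma)\beta=b$. Thus $S(F_{H,\alpha^*,\theta^*})\le\sigma$.

Let $r$ be the absolute residual of any fit with $\|\theta\|\le R/2$. By (5.3), $P_{t_i}(r>t_i/N)\ge1-1/N$. Hence the mean of $\rho(r/(2\sigma))$ under $P_{t_i}$ is at least $\rho(l_i/\sigma)-1/N$. By (5.5), its mean under $O_M$ is at least $1-1/N$ for large $M$, uniformly over these fits. Using (5.13) and (5.15), we obtain
$$
E_H\rho\Big(\frac r{2\sigma}\Big)\ge(1-\gamma)\Big(\beta-\frac1N-\eta\Delta\Big)+\gamma-\frac1N\ge b+\frac{2(1-\gamma)-1}N>b.
$$
All these fits therefore have S-scale at least $2\sigma$, and none is a minimizer. Thus $B_S(c,\gamma)\ge cK^{1/(N+1)}/2$. Since $K\asymp\sqrt{\log^{(n)}c}$, any positive $\delta<1/(2N+2)$ will do. The last assertion follows from Theorem 4.1. $\square$

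**Proof of Theorem 4.3.** (a) Apply Lemma 3.1 with $n=\log^*c$, $w_1=4$ and $w_{j+1}=e^{w_j}$. Then $w_n\ge c$, so $cQ(w_n)\to0$ and the denominator stays bounded away from zero. For $j\ge1$,
$$w_{j+1}Q(w_j)\le e^{w_j-w_j^2/2}\le e^{-w_j}.$$
The sum in the numerator is therefore at most 5.

(b) For large $c$ we have $\gamma>0$. Since $m<1/\gamma$, the hypothesis gives $\log^*c-m\to\infty$. Fix $g_1,h$ as in (2.4) and $\Lambda\ge\max\{1,1/(g_1h)\}$. Put
$$
R=g_1\Lambda c,\qquad t_0=a_0=\Lambda,\qquad t_j=8a_{j-1},\qquad a_j=\frac\Lambda{t_jf_0(t_j)}\quad(j\ge1).
$$
Since $t^2f_0(t)\le1$, we have $t_j\le a_j$ and $t_{j+1}\ge8t_j$. The left side of (3.3) is thus at most $2/7$. The left side of (3.4) equals
$$\frac c2\left\{\frac{\mu}{1-Q(\Lambda)}+\frac{m\gamma}2\right\}<c.$$

For $j\ge1$ we have $t_j\ge8\Lambda$, so $t_{j+1}\le\sqrt{2\pi}\,e^{t_j^2/2}$, and hence $t_{j+1}^3\le\exp(t_j^3)$. For large $c$ it follows that
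$$\log^*(t_{m+1}^3)\le m+\log^*(t_1^3)<\log^*c.$$
Therefore $a_j\le a_m<c\le Rh$ for $j\le m$. Lemma 3.3 gives $B^*(c,\gamma)\ge g_1\Lambda c$, and $\Lambda$ can be taken arbitrarily large. $\square$

**Proof of Theorem 4.4.** Here $v^\nu Q(v)$ is bounded and has a positive limit as $v\to\infty$. By induction in (3.5), $v_{j+1}\asymp K^{1+\nu+\dots+\nu^j}$. The equation $v_{m+1}=cK$ gives $K_m(c)\asymp c^{1/\Sigma}$, and Theorem 3.1 gives the order of $B^*$.

The estimate (4.4) is residual admissible by the argument used for (4.2). Let $(\alpha,\theta)$ belong to (5.2), with $\theta\neq0$, and put $k=\|\theta\|/c$. By Lemma 3.2, there is a constant $C$, independent of $c$, $H$ and the fit, such that
$$
q_1'\ge k/C,\qquad q_{j+1}'\ge kq_j^\nu/C\quad(1\le j<m),\qquad q_m\le Cc^{1/\nu}.
$$
Since $\sum_j\omega_j=1$ and $\nu\omega_{j+1}=\omega_j$,
$$
\frac kC\prod_{j=1}^{m-1}q_j^{\omega_j}\le J(F_{H,\alpha,\theta})\le J(F_{H,0,0})=\prod_{j=1}^mq_j^{\omega_j}.
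$$
Hence $k\le Cq_m^{\nu/\Sigma}=O(c^{1/\Sigma})$. $\square$
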